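# The Number of Interventions Needed to Learn and Test Causal Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal Bayesian network predicts the outcome of exponentially many interventions, of which an experimenter can perform only a few. Consider $n$ variables with $K$ values each, at most $d$ parents per variable, and confounded components of size at most $\ell$. Acharya et al. (2018) bounded the number of interventions needed to learn or test all of these predictions, leaving a gap of $d^{\ell}2^{O(\ell)}$ between their upper and lower bounds. We close this gap. For every fixed alphabet, $\ell d\ge2$ and large $n$, learning takes $\Theta(K^{\ell d}\log n)$ interventions, adaptively or not, with constants independent of $d$ and $\ell$. For testing, randomization removes the dependence on $n$: over every alphabet, the optimal non-adaptive number is $\Theta(\ell d\,K^{\ell d})$ when the graph is known, and $\Theta\big(((d+1)^{d+1}/d^d)^{\ell}K^{\ell d}\big)$ when it is not. We also treat strictly positive models, for which $(2\ell d+1)(K+1)^{\ell-1}$ interventions identify every causal effect.

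## 1 Introduction

Predicting how a system responds to manipulation is a basic goal in biology, medicine and the social sciences. When some causes are unmeasured, or some configurations never occur naturally, such predictions require experiments. Setting up a new experimental condition usually costs much more than sampling an existing one. The number of *distinct interventions* is therefore a resource in its own right.

**Example 1 (Perturbation screens).** Suppose each gene in a cell is on or off and has at most three regulators, and groups of at most three genes share unmeasured causes. To measure a group, we leave its genes alone and force its regulators into each of up to $2^9$ settings. One condition can serve many groups, but a gene left alone for its own group cannot also be forced for another. If genes are left alone independently with a common probability, and set at random otherwise, a condition realizes a given setting of a full group with probability below $1/436{,}000$. The distribution in Section 4 realizes it with probability at least $1/9{,}728$.

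Acharya, Bhattacharyya, Daskalakis and Kandasamy (2018) initiated the finite-sample study of this problem. Write $t=\ell d$. They introduced covering sets of interventions and showed that
$$O\big((cd)^{\ell}K^{t}(\log n+t\log K)\big)$$
interventions suffice for learning and testing, where $c$ is an absolute constant. They also gave a lower bound of $\Omega(K^{t-2}\log n)$. These bounds agree when $d$ and $\ell$ are constants, but differ by a factor exponential in $\ell$. Sawarni et al. (2023) later used such covering sets for causal bandits. Kandasamy et al. (2019) studied the related *minimum intervention cover* problem, in which distributions are observed exactly, and reduced it to graph coloring.

In this work, we determine which of these factors are necessary. Let $\beta=(d+1)^{d+1}/d^d$, so that $ed<\beta<e(d+1)$. The table gives our worst-case bounds for large $n$. Its first row assumes $t\ge2$.

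| Task | Upper bound (non-adaptive) | Lower bound (non-adaptive) | Lower bound (adaptive) |
|---|---|---|---|
| Learning, fixed $K$ | $O(K^t(t+\log n))$ | $\Omega(K^t(t+\log n))$ | $\Omega(K^t\log n)$ |
| Testing, known graph | $(4t+2)K^t$ | $(t+1)K^t/3$ | $\min(t,K)K^t/24$ |
| Testing, unknown graph | $\lceil2\beta^\ell K^t\rceil$ | $\beta^\ell K^t/6$ | $\beta^\ell(K-2)^t/6$ |

Our contributions are as follows.

- We remove the factor $(cd)^\ell$ from the cost of learning, using an efficiently constructible design. We prove a matching lower bound for randomized adaptive learners.
- We show that testing needs a number of interventions independent of $n$. For every known graph, the non-adaptive optimum is a fractional covering number up to an absolute constant. For an unknown graph, the factor $\beta^\ell$ is necessary for non-adaptive testers.
- We determine the worst-case size of an intervention cover for positive models up to a factor $O(\ell)$, when $d\ge 2\ell\ge4$.

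## 2 Problem formulation

Let $\mathcal G$ be an acyclic directed mixed graph on a set $V$ of $n$ variables, with a fixed topological order. For $S\subseteq V$, let $\mathrm{Pa}(S)$ be the set of vertices outside $S$ that have a child in $S$. A nonempty set $S$ is a *district* if it is connected by the bidirected edges of $\mathcal G[S]$. A *component* is a maximal district. For $d,\ell\ge1$, let $\mathbb G(n,d,\ell)$ be the class of graphs in which every vertex has at most $d$ parents and every component has at most $\ell$ vertices. Every subset of a component then has at most $t=\ell d$ parents.

Variables take values in $\Sigma=\{0,\dots,K-1\}$, where $K\ge2$. A *model* $M$ on $\mathcal G$ has an independent latent variable for each vertex and each bidirected edge. Each $v\in V$ is a function of its parents and the latent variables at $v$.

An *intervention* is a word $r\in(\Sigma\cup\{*\})^V$. The variable $v$ is *free* if $r_v=*$, and is *fixed* to $r_v$ otherwise. We write $P^M_r$ for the resulting law of $V$, and set
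$$\Delta(M,M')=\max_r\mathrm{TV}(P_r^M,P_r^{M'}).$$
A *design* is a set of interventions.

**The learning and testing problems.** Fix $0<\varepsilon<1/2$. A *learner* knows $\mathcal G$ and experiments on an unknown model $M$. It must describe distributions $\hat P_r$ with $\mathrm{TV}(\hat P_r,P_r^M)\le\varepsilon$ for all $r$. A *tester* experiments on two models on a common graph, and must distinguish $\Delta=0$ from $\Delta>\varepsilon$. Both may be randomized and must succeed with probability at least $2/3$.

The *cost* of an algorithm is the largest number of distinct interventions it uses. It is *non-adaptive* if it chooses them all before seeing data. Our algorithms take $\mathrm{poly}(n,K^t,1/\varepsilon)$ samples per intervention. Our lower bounds hold even if each intervention reveals its distribution exactly.

**Definition 1 (Covering; after Acharya et al., 2018).** Let $S\subseteq V$ and $a\in\Sigma^{\mathrm{Pa}(S)}$. An intervention *covers* $(S,a)$ if it leaves $S$ free and fixes $\mathrm{Pa}(S)$ to $a$. The pair is a *requirement* if $S$ is a district. A design is *covering* if it covers every requirement.

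All interventions that cover $(S,a)$ induce the same law on $S$, which we denote by $Q_{S,a}$. These laws determine all others, through the following form of the district factorization.

**Proposition 1 (Tian and Pearl, 2002).** *Let $v$ be free in $r$. Let $S_v$ be the maximal district containing $v$ in the subgraph induced by the free variables up to and including $v$. Whenever $P_r(x_{<v})>0$,*
$$P_r(x_v\mid x_{<v})=Q_{S_v,a}(x_v\mid x_{S_v\setminus\{v\}}),\qquad a=x_{\mathrm{Pa}(S_v)}.\tag{1}$$

The next two lemmas show that covering is sufficient and necessary. The first is a total variation version of the subadditivity theorem of Acharya et al. (2018). The second uses a parity construction of the kind found there and in Shpitser and Pearl (2006). All proofs appear in the appendix.

**Lemma 1.** *Suppose distributions $\hat Q_{S,a}$ satisfy $\mathrm{TV}(\hat Q_{S,a},Q_{S,a})\le\eta$ for all requirements. Define $\hat P_r$ by substituting them in (1), choosing conditionals on null events arbitrarily. Then $\mathrm{TV}(\hat P_r,P_r)\le2nK^t\eta$ for every $r$.*

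**Lemma 2.** *A non-adaptive learner or tester for $\mathcal G$ must cover each requirement with probability at least $1/3$.*

## 3 Optimal designs for learning

The factor $(cd)^\ell$ arises when variables are left free independently. It pays for two kinds of conflict: between subsets of one component, and between different components. We show that the first kind costs nothing, and that the second adds only $O(tK^t)$ interventions for a fixed alphabet.

### 3.1 Covering designs from blocks

Call a subset $S$ of a component $C$ *dominating* if $C\setminus S\subseteq\mathrm{Pa}(S)$. A component can have exponentially many dominating subsets. Nevertheless, together they have at most $K^t$ parent configurations, by a Kraft-type inequality.

**Lemma 3.** *Let $C$ be a component.*

1. *For every $S\subseteq C$ and $a\in\Sigma^{\mathrm{Pa}(S)}$, there is a pair $(S',a')$ with $S'$ dominating such that every intervention covering $(S',a')$ covers $(S,a)$.*
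2. $\displaystyle\sum_{S\subseteq C\text{ dominating}}K^{|\mathrm{Pa}(S)|}\le K^{t}.$

A *block* is a list of $K^t$ words in $\Sigma^V$, called rows. It is *good* for $C$ if every configuration of $\mathrm{Pa}(C)$ occurs in equally many rows. One good block can serve an entire component.

**Lemma 4.** *If a block is good for $C$, its entries in the columns of $C$ can be replaced by symbols of $\Sigma\cup\{*\}$ so that it covers every pair $(S,a)$ with $S\subseteq C$.*

Call two distinct components *adjacent* if a directed edge joins them. Each component has parents in at most $t$ others. Hence any $m$ components span at most $tm$ adjacencies, and one of them has at most $2t$ neighbors among the rest. Removing such components repeatedly and reversing the order gives an ordering in which each component has at most $2t$ earlier neighbors. In particular, the components can be properly colored with $2t+1$ colors.

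A separate design for each color would multiply the $\log n$ term by $t$. We avoid this by letting all components choose from one pool of blocks. The blocks come from random linear forms, as in covering perfect hash families (Sherwood et al., 2006; Colbourn et al., 2018; Das and Mészáros, 2018).

Write $K=q_1\cdots q_s$ as a product of powers of distinct primes, identify $\Sigma$ with the ring $\mathbb F_{q_1}\times\dots\times\mathbb F_{q_s}$, and set
$$\gamma_K=\prod_{i=1}^s\prod_{j\ge1}(1-q_i^{-j}).$$
We have $\gamma_K>1/4$ for prime powers, and $1/\gamma_K=O(\log\log K)$ as $K\to\infty$ by Mertens' theorem.

**Design construction procedure.** The parameter $B$ is the number of blocks.

1. For each block and each $v\in V$, draw $h_v\in\Sigma^t$ uniformly and independently. Index the rows of the block by $y\in\Sigma^t$, and put $\langle h_v,y\rangle$ in column $v$.
2. If some component has at most $2t$ good blocks, start again.
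3. Visit the components in the order above. Assign to each a good block that no earlier neighbor has received.
4. Rewrite each component's columns in its assigned block using Lemma 4. Output all rows.

**Theorem 1.** *Let $\mathcal G\in\mathbb G(n,d,\ell)$. With*
$$B=\left\lceil\frac{4t+8\ln(2n)}{\gamma_K}\right\rceil,$$
*the procedure returns a covering design of size at most $BK^t$ in expected time $\mathrm{poly}(n,K^t)$. If $K$ is a prime power, $B=O(t+\log_Kn)$ suffices. In both cases there is a non-adaptive learner of cost at most $BK^t$.*

**Remark 1.** The design covers all subsets of all components, which is the covering property used by Acharya et al. (2018). Their analysis, which takes $\tilde O(n/\varepsilon^2)$ samples per intervention for constant $K,d,\ell$, therefore applies to it too.

### 3.2 Lower bounds

Both terms in Theorem 1 are needed. The first comes from components that conflict pairwise, and the second from components that share parents.

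**Theorem 2.**

1. *If $n\ge(\ell+1)(t+1)$, there is a graph in $\mathbb G(n,d,\ell)$ on which every non-adaptive learner has cost at least $(t+1)K^t/3$.*
2. *If $t\ge2$ and $n\ge K^{4t}$, there is a graph in $\mathbb G(n,d,\ell)$ on which every learner has cost at least $K^{t-1}\log_2(n)/16$.*

Since $\log n=O(t)$ when $K$ is fixed and $n<K^{4t}$, the two theorems give our main result.

**Corollary 1.** *Fix $K$ and let $t=\ell d\ge2$. For all $n\ge(\ell+1)(t+1)$, the optimal worst-case cost of non-adaptive learning over $\mathbb G(n,d,\ell)$ is*
$$\Theta\big(K^t(t+\log n)\big).$$
*For $n\ge K^{4t}$, the optimal cost is $\Theta(K^t\log n)$ even among adaptive learners. The constants depend only on $K$.*

## 4 Optimal designs for testing

A learner needs every local law, whereas a tester only has to find one on which the two models differ. This leads to a fractional covering problem. Define $\tau^*(\mathcal G)$ by
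$$\frac1{\tau^*(\mathcal G)}=\max_\mu\ \min_{(S,a)}\ \Pr_{r\sim\mu}[\,r\text{ covers }(S,a)\,],$$
where $\mu$ ranges over distributions on interventions and $(S,a)$ over requirements.

**Theorem 3.** *Let $\mathcal G\in\mathbb G(n,d,\ell)$ be known to the tester.*

1. *The optimal non-adaptive cost lies between $\tau^*(\mathcal G)/3$ and $\lceil2\tau^*(\mathcal G)\rceil$.*
2. *We have $\tau^*(\mathcal G)\le(2t+1)K^t$.*
3. *If $n\ge(\ell+1)(t+1)$, some graph in the class has $\tau^*\ge(t+1)K^t$. On that graph, every adaptive tester has cost at least $\min(t,K)K^t/24$.*

**Remark 2.** Acharya et al. (2018) state an $\Omega(\log n)$ lower bound for testing. Their argument starts from the interventions performed and constructs a model that these interventions miss, so it concerns a deterministic choice of interventions. Theorem 3 shows that the bound does not extend to randomized testers. Theorem 2 shows that it does hold for randomized learners.

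**Unknown graphs.** Now suppose the tester knows only that both models are defined on a common graph in $\mathbb G(n,d,\ell)$. Here, leaving variables free independently, as Acharya et al. do, is optimal among non-adaptive strategies.

**Theorem 4.** *With an unknown graph, there is a non-adaptive tester of cost at most $\lceil2\beta^\ell K^t\rceil$. If $n\ge(\ell+t)^2$, every non-adaptive tester has cost at least $\beta^\ell K^t/6$, and every adaptive tester has cost at least $\beta^\ell(K-2)^t/6$.*

For non-adaptive testing, knowing the graph thus saves a factor of $\Theta(\beta^\ell/t)$. When $K\ge t+2$, we have $(K-2)^t\ge e^{-2}K^t$, so the worst-case bounds of both theorems are tight for adaptive testers as well.

## 5 Intervention covers for positive models

The preceding lower bounds use configurations that never occur naturally. Call a model *positive* if each $P_r$ gives positive probability to every assignment consistent with $r$. In such a model, we may condition on the parents of a component instead of fixing them.

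Following Kandasamy et al. (2019), we ask for a design that determines all causal effects from exact distributions. Call a design an *intervention cover* if any two positive models that agree on it have $\Delta=0$.

**Theorem 5.** *Every graph in $\mathbb G(n,d,\ell)$ has an intervention cover of size at most $(2t+1)(K+1)^{\ell-1}$. If $\ell\ge2$, $d\ge\ell-1$ and $n\ge\ell(d-\ell+2)$, some graph in the class has no intervention cover of size less than $(d-\ell+2)(K+1)^{\ell-1}/3$.*

Positivity therefore removes the dependence on $n$ and makes the dependence on $d$ linear.

## 6 Conclusion

We determined, up to constant factors, the worst-case number of interventions needed for learning over any fixed alphabet, and for non-adaptive testing over every alphabet. Some finer questions remain open. When $K$ grows through prime powers, our bounds on the coefficient of $\log n$ differ by a factor $O(K/\log K)$. We also have not determined how much adaptivity helps testers when $K$ is much smaller than $t$, or learners when $\log n$ is much smaller than $t$.

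# Appendix

## A Missing proofs

In the lower bounds, graphs with fewer than $n$ vertices are padded with isolated vertices.

### A.1 Results of Section 2

**Proof of Lemma 1.** Couple $P_r$ and $\hat P_r$ optimally, one variable at a time. Summing over the location of the first disagreement gives
$$\mathrm{TV}(P_r,\hat P_r)\le\sum_{v\text{ free}}\sum_{a,y}P_r\big(x_{\mathrm{Pa}(S_v)}=a,\ x_{S_v\setminus\{v\}}=y\big)\,\mathrm{TV}\big(Q_{S_v,a}(\cdot\mid y),\hat Q_{S_v,a}(\cdot\mid y)\big).$$

Suppose a value of the latent variables produces $(a,y)$ under $r$. Since $v$ is last in $S_v$, the vector $y$ solves the structural equations of $S_v\setminus\{v\}$ with outside parents set according to $a$. The same latent value therefore produces $y$ under any intervention covering $(S_v,a)$. So the probability in the display is at most $Q_{S_v,a}(y)$.

Drop the subscripts, and let $Q'(y,x_v)=Q(y)\hat Q(x_v\mid y)$. Then
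$$\sum_yQ(y)\,\mathrm{TV}\big(Q(\cdot\mid y),\hat Q(\cdot\mid y)\big)=\mathrm{TV}(Q,Q')\le\mathrm{TV}(Q,\hat Q)+\mathrm{TV}(\hat Q,Q')\le2\eta,$$
because $\mathrm{TV}(\hat Q,Q')$ is the distance between the $y$-marginals of $\hat Q$ and $Q$. There are at most $nK^t$ pairs $(v,a)$. ∎

**The parity gadget.** Let $(S,a)$ be a requirement and $b\in\{0,1\}$. Put independent uniform bits on the edges of a bidirected spanning tree of $S$. The *share* of $v\in S$ is the sum modulo 2 of the bits on its incident tree edges, with $b$ added at one designated vertex.

The incidence map of a tree is a bijection from edge labelings to vertex labelings of even parity. Hence the vector of shares is uniform among vectors of parity $b$, and any proper subfamily of the shares consists of independent uniform bits.

In the *gadget* $(S,a,b)$, each $v\in S$ outputs its share if its parents outside $S$ agree with $a$. Otherwise it outputs a private uniform bit. We use two properties.

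- **(G1)** Under an intervention covering $(S,a)$, the variables of $S$ are uniform among bit vectors of parity $b$.
- **(G2)** If a variable of $S$ is fixed, or some $u\in\mathrm{Pa}(S)$ surely differs from $a_u$, then some share is never used. The free variables of $S$ then behave as private uniform bits, whatever $b$ is.

**Proof of Lemma 2.** Let $M_b$ use the gadget $(S,a,b)$ and make every variable outside $S$ constant. For $u\in\mathrm{Pa}(S)$, choose a constant different from $a_u$. By (G1), $\Delta(M_0,M_1)=1$. By (G2), the two models agree on every intervention that does not cover $(S,a)$.

A tester's acceptance probabilities on $(M_0,M_0)$ and $(M_0,M_1)$ differ by at least $1/3$. Since $\varepsilon<1/2$, so do the probabilities, under $M_0$ and $M_1$, that a learner's output is $\varepsilon$-close to $M_0$. In both cases the design has the same distribution in the two experiments, and the observations differ only if it covers $(S,a)$. ∎

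### A.2 Results of Section 3

**Proof of Lemma 3.** *Part 1.* While some vertex of $C$ is neither in the current set nor a parent of it, add that vertex. No parent is ever added, so the final set $S'$ is dominating, contains $S$, and satisfies $\mathrm{Pa}(S)\subseteq\mathrm{Pa}(S')$. Extend $a$ arbitrarily to $a'$.

*Part 2.* Let $i(S)$ be the number of vertices of $S$ that have a child in $S$, and put $m(S)=i(S)+|C\setminus S|$. At most $d|S|$ directed edges end in $S$, and at least $i(S)$ of them start in $S$. Since $d\ge1$,
$$|\mathrm{Pa}(S)|\le d|S|-i(S)\le t-m(S).$$

Generate a random subset of $C$ in reverse topological order. If the current vertex has no selected child, select it. Otherwise select it with probability $1/2$. A dominating set $S$ is produced with probability exactly $2^{-m(S)}$, since a coin is tossed precisely at the vertices counted by $m(S)$. Therefore
$$\sum_{S\text{ dominating}}K^{|\mathrm{Pa}(S)|-t}\le\sum_{S\text{ dominating}}2^{-m(S)}\le1.\qquad∎$$

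**Proof of Lemma 4.** Form a bipartite graph between the rows of the block and the pairs $(S,a)$ with $S\subseteq C$ dominating. Join $(S,a)$ to each row that agrees with $a$ on $\mathrm{Pa}(S)\setminus C$. Let $e(S)=|\mathrm{Pa}(S)\setminus C|$, and give each such edge weight $K^{e(S)-t}$.

The block is good and $\mathrm{Pa}(S)\setminus C\subseteq\mathrm{Pa}(C)$. So $(S,a)$ has exactly $K^{t-e(S)}$ neighbors, and its total weight is $1$. For each $S$, a row is joined to $K^{|\mathrm{Pa}(S)|-e(S)}$ pairs $(S,a)$. Its total weight is therefore $\sum_SK^{|\mathrm{Pa}(S)|-t}\le1$, by Lemma 3.

It follows that any $m$ pairs have at least $m$ neighboring rows. Hall's theorem matches the pairs to distinct rows. In the row matched to $(S,a)$, write $*$ on $S$ and the values of $a$ on $C\setminus S$. That row now covers $(S,a)$, and Lemma 3(1) handles the other subsets of $C$. ∎

**Proof of Theorem 1.** *Correctness.* Step 3 is possible because each component has more than $2t$ good blocks and at most $2t$ earlier neighbors. Components assigned to the same block are non-adjacent, so rewriting one of them changes no parent column of another. By Lemma 4, the output is covering.

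*Termination.* A block is good for $C$ if the vectors $h_v$, $v\in\mathrm{Pa}(C)$, are linearly independent over each field $\mathbb F_{q_i}$. Indeed, $y\mapsto(\langle h_v,y\rangle)_{v\in\mathrm{Pa}(C)}$ is then a surjective homomorphism, and its fibers have equal size. There are at most $t$ such vectors, so this happens with probability at least $\gamma_K$.

The number of good blocks for $C$ is thus binomial with mean $\lambda\ge4t+8\ln(2n)$. By the Chernoff bound, it is at most $2t\le\lambda/2$ with probability at most $e^{-\lambda/8}\le1/(2n)$. A union bound shows that Step 2 passes with probability at least $1/2$. The other steps take polynomial time.

*Prime powers.* If $K$ is a prime power, a block fails to be good for $C$ with probability at most $\sum_{j=0}^{t-1}K^{j-t}<1/(K-1)$. For $B\ge4t$, having at most $2t$ good blocks requires at least $B/2$ failures. When $K\ge18$, this has probability at most
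$$2^B(K-1)^{-B/2}\le K^{-B/4}.$$
So $B=\max(4t,\lceil4\log_K(2n)\rceil)$ suffices. For $K<18$, use the general bound.

*Learning.* Estimate each $Q_{S,a}$ empirically under an intervention that covers it, and set $\eta=\varepsilon/(2nK^t)$. There are at most $n2^\ell K^t$ requirements. Hence $O\big((K^\ell+\log(n2^\ell K^t))/\eta^2\big)$ samples per intervention make all estimates $\eta$-accurate with probability $2/3$. Apply Lemma 1. ∎

In the constructions below, to *attach* a component to a set $T$ of $t$ vertices means to add a bidirected path on $\ell$ new vertices and divide $T$ among them as parents, $d$ to each.

**Proof of Theorem 2.** *Part 1.* Define a graph $\mathcal H$ as follows. Start with roots $z_1,\dots,z_t$. For $i=0,\dots,t$, attach a component $C_i$ to
$$\{u_0,\dots,u_{i-1}\}\cup\{z_{i+1},\dots,z_t\},$$
and then choose a vertex $u_i\in C_i$. This uses $t+\ell(t+1)\le n$ vertices.

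There are $(t+1)K^t$ requirements $(C_i,a)$, and no intervention covers two of them. This is clear for equal $i$. For $i<j$, covering $C_i$ leaves $u_i$ free, whereas covering $C_j$ fixes it. Lemma 2 now gives the bound.

*Part 2.* Let $k=\lfloor n^{1/4}\rfloor$. Take a set $Z$ of $t-2$ roots and further roots $w_1,\dots,w_k$. For every $i<j$ and every configuration $a$ of $Z\cup\{w_i,w_j\}$, attach a separate component $C$ to that set, and label it by $a$. Since $\ell K^t\le K^{2t}\le\sqrt n$, these components use at most $n/2$ vertices. There are at most $2n^{1/4}\le n/2$ roots.

Make all roots constantly $0$. On a component $C$ with label $a$, use the gadget $(C,a,b_C)$, where the bits $b_C$ are independent and uniform. An intervention gives the roots deterministic values. Say that it *reaches* $C$ if these values agree with the label of $C$. By (G2), the resulting distribution depends only on the bits of the components reached. We may suppose that the learner is told those bits.

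Given the learner's coins and all it has been told, the bits of unreached components remain uniform. If such a component exists at the end, the learner succeeds with conditional probability at most $1/2$, by (G1). So a learner of cost $N$ has a run in which at most $N$ interventions reach every component.

We finish with a set-pair argument (Hansel, 1964; see Poljak and Tuza, 1989, for such bounds on covering arrays). Fix $c\in\Sigma^Z$, and consider the $N_c$ interventions of this run under which $Z$ takes the value $c$. Fix distinct $\alpha,\alpha'\in\Sigma$. Let $A_i$ and $A_i'$ be the sets of these interventions under which $w_i$ equals $\alpha$ and $\alpha'$, respectively. Then $A_i\cap A'_i=\emptyset$, and $A_i\cap A'_j\ne\emptyset$ for all $i\ne j$.

Color the interventions red or blue uniformly at random. The $k$ events "$A_i$ is all red and $A'_i$ is all blue" are pairwise disjoint. Hence $\sum_i2^{-|A_i|-|A'_i|}\le1$, and convexity gives
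$$\frac1k\sum_i\big(|A_i|+|A'_i|\big)\ge\log_2k.$$
Averaged over the choice of $(\alpha,\alpha')$, the left side equals $2N_c/K$. Summing over $c$ yields $N\ge\frac12K^{t-1}\log_2k$. Finally, $n\ge256$ implies $k\ge n^{1/8}$. ∎

### A.3 Results of Section 4

**Proof of Theorem 3.** *Part 1.* Given a non-adaptive tester of cost $N$, draw its design and pick a uniform member. By Lemma 2, this covers each requirement with probability at least $1/(3N)$. Hence $\tau^*\le3N$.

Conversely, suppose $\mu$ covers every requirement with probability at least $p$. Draw $\lceil2/p\rceil$ interventions independently from $\mu$, and let $\eta=\varepsilon/(2nK^t)$. Under each of them, and in both models, estimate the marginal of every district to within $\eta/4$, with total failure probability at most $1/6$. Reject if two corresponding estimates are more than $\eta/2$ apart.

If $\Delta=0$, accurate estimates lead to acceptance. If $\Delta>\varepsilon$, apply Lemma 1 with the local laws of the second model as $\hat Q$. It shows that the two models differ by more than $\eta$ on some requirement. This requirement is missed with probability at most $e^{-2}$, and if it is covered, accurate estimates lead to rejection. The error probability is at most $1/6+e^{-2}<1/3$.

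*Part 2.* Properly color the components with $2t+1$ colors, and choose a color uniformly. Each component of that color selects a dominating subset $S$ with probability $K^{|\mathrm{Pa}(S)|-t}$, and selects nothing with the remaining probability. Lemma 3 makes this possible. Leave the selected sets free, and fix all other variables to independent uniform values.

If $S$ is selected, all of its parents are fixed. So each pair $(S,a)$ with $S$ dominating is covered with probability at least
$$\frac1{2t+1}\cdot K^{|\mathrm{Pa}(S)|-t}\cdot K^{-|\mathrm{Pa}(S)|}=\frac1{(2t+1)K^t}.$$
Lemma 3(1) extends this to all requirements.

*Part 3.* The graph $\mathcal H$ has $(t+1)K^t$ requirements, no two of which can be covered together. Hence $\tau^*(\mathcal H)\ge(t+1)K^t$.

For adaptive testers, let $M$ make the roots constantly $0$ and all other variables private uniform bits. An *alternative* is a requirement $(C_i,a)$ with $a_{u_j}\notin\{0,1\}$ for all $j<i$. Its model $M'$ is obtained from $M$ by using the gadget $(C_i,a,0)$. By (G1), $\Delta(M,M')\ge1/2>\varepsilon$.

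By (G2), an intervention distinguishes $M'$ from $M$ only if it leaves $C_i$ free, fixes $u_0,\dots,u_{i-1}$ according to $a$, and gives $z_{i+1},\dots,z_t$ the values in $a$. Then $i$ is the first index with $u_i$ free, and $a$ is determined. So each intervention distinguishes at most one alternative.

Run the tester on $(M,M)$. With the same coins, its run on $(M,M')$ is identical until it makes an intervention that distinguishes $M'$. For each alternative, this must therefore happen with probability at least $1/3$. The cost is thus at least one third of the number of alternatives, which is
$$\sum_{i=0}^t(K-2)^iK^{t-i}\ge\frac{\min(t,K)}8K^t.$$
Here $0^0=1$, and we used $(1-2/K)^i\ge1/2$ for $i\le K/4$. ∎

**Proof of Theorem 4.** Independently leave each variable free with probability $1/(d+1)$, and otherwise fix it uniformly. Any requirement of any graph in the class is covered with probability at least
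$$\Big(\frac1{d+1}\Big)^{\ell}\Big(\frac d{(d+1)K}\Big)^{t}=\beta^{-\ell}K^{-t}.$$
Use the tester from Theorem 3(1), comparing the marginals of all sets of at most $\ell$ variables. The larger union bound adds only $O(\ell\log(n+1)/\eta^2)$ samples per intervention.

For the lower bounds, choose disjoint sets $S,T\subseteq V$ of sizes $\ell$ and $t$ uniformly at random, and choose $a\in\Sigma^T$ uniformly. Let the graph consist of a component on $S$ attached to $T$. Write $(x)_m$ for the falling factorial. An intervention with $f$ free variables leaves $S$ free and fixes $T$ with probability
$$\frac{(f)_\ell\,(n-f)_t}{(n)_{\ell+t}}\le2\Big(\frac fn\Big)^{\ell}\Big(1-\frac fn\Big)^{t}\le2\beta^{-\ell}.$$
The first inequality holds because $(n)_m\ge n^m/2$ when $n\ge m^2$. The second follows by maximizing at $f/n=1/(d+1)$. Each intervention therefore covers $(S,a)$ with probability at most $2\beta^{-\ell}K^{-t}$. Averaging Lemma 2 over $(S,T,a)$ gives the non-adaptive bound.

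For the adaptive bound we may assume $K\ge3$. Let $M$ make all variables private uniform bits, so that it is a model on every graph. Choose $S,T$ as before, choose $a$ uniformly from $(\Sigma\setminus\{0,1\})^T$, and obtain $M'$ by using the gadget $(S,a,0)$. Then $\Delta(M,M')\ge1/2$, and by (G2) only an intervention covering $(S,a)$ distinguishes $M'$ from $M$.

The run of the tester on $(M,M)$ is independent of $(S,T,a)$, and it must contain such an intervention with probability at least $1/3$. A tester of cost $N$ therefore satisfies $2N\beta^{-\ell}(K-2)^{-t}\ge1/3$. ∎

### A.4 Results of Section 5

**Proof of Theorem 5.** *Upper bound.* Properly color the components with $2t+1$ colors. For each color, take $(K+1)^{\ell-1}$ interventions that leave all components of other colors free. Across these interventions, let each component $C$ of the chosen color run through all words in $(\Sigma\cup\{*\})^C$ that leave its last vertex free.

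Let $(S,a)$ be a requirement with $S\subseteq C$. The last vertex of $C$ is not in $\mathrm{Pa}(S)$. So the design contains an $r$ that leaves $\mathrm{Pa}(C)$ free, agrees with $a$ on $\mathrm{Pa}(S)\cap C$, and within $C$ leaves free exactly $S$ and the last vertex.

Given $x_S$, extend it to an assignment $x$ consistent with $r$ and $a$. Let $r'$ fix all of $V\setminus S$ according to $x$ and leave $S$ free. For $v\in S$, the set $S_v$ of Proposition 1 is the same for $r$ and $r'$. By positivity and (1),
$$Q_{S,a}(x_S)=\prod_{v\in S}P_{r'}(x_v\mid x_{<v})=\prod_{v\in S}P_r(x_v\mid x_{<v}).$$
The design thus determines every $Q_{S,a}$, and Lemma 1 with $\eta=0$ shows that it is an intervention cover.

*Lower bound.* Let $m=d-\ell+2$. For $0\le i<m$, take a component $C_i=\{y_i,u_{i,1},\dots,u_{i,\ell-1}\}$ with edges $u_{i,j}\to y_i$ and $u_{i,j}\leftrightarrow y_i$ for every $j$. Add $u_{h,1}\to y_i$ for every $h<i$. All in-degrees are at most $d$.

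Fix $i$, a pattern $\pi\in(\Sigma\cup\{*\})^{\ell-1}$, and $c\in\Sigma^i$. Define models $M_0$ and $M_1$ as follows. Variables outside $C_i$ are independent and uniform on $\Sigma$. Set $u_{i,j}=U_j$, where $U_j$ is a uniform latent variable on the edge $u_{i,j}\leftrightarrow y_i$. Say that $y_i$ is *triggered* if
$$(u_{h,1})_{h<i}=c\qquad\text{and}\qquad u_{i,j}=\pi_j\ne U_j\ \text{ for every }j\text{ with }\pi_j\ne*.$$
In $M_b$, a triggered $y_i$ outputs $b+\sum_{j:\pi_j=*}U_j \bmod K$ with probability $1/2$. In all other cases it outputs a private uniform symbol. Both models are positive. They differ under the intervention that applies $\pi$ and $c$ and leaves $y_i$ free.

Consider any intervention that distinguishes them. It must allow triggering. So it fixes $u_{i,j}$ to $\pi_j$ whenever $\pi_j\ne*$, and it is *compatible* with $c$, meaning that each $u_{h,1}$ with $h<i$ is free or fixed to $c_h$. It must also leave $u_{i,j}$ free whenever $\pi_j=*$. Otherwise $U_j$ affects only the sum, and makes it uniform.

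Consequently, for every $(i,\pi,c)$, an intervention cover contains an intervention that has pattern $\pi$ on $(u_{i,j})_j$ and is compatible with $c$.

Let $f_i(r)$ be the number of $h<i$ for which $r$ fixes $u_{h,1}$. Then $r$ is compatible with a fraction $K^{-f_i(r)}$ of all $c$. For each $(i,\pi)$, these fractions must sum to at least $1$ over the interventions with pattern $\pi$.

Sum this inequality over the $mK(K+1)^{\ell-2}$ pairs $(i,\pi)$ with $\pi_1\ne*$. A single intervention contributes
$$\sum_{i:\ r\text{ fixes }u_{i,1}}K^{-f_i(r)}\le1+K^{-1}+K^{-2}+\dots\le2.$$
The cover therefore has size at least $mK(K+1)^{\ell-2}/2\ge m(K+1)^{\ell-1}/3$. ∎
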